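# Sparse Recovery in the ℓ₁ Norm with Sublinear Point Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A deterministic sparse recovery scheme uses one matrix $A$ for all signals $x\in\mathbb R^n$, and finds a nearly optimal $k$-term approximation of $x$ from the sketch $Ax$. The known schemes of near-optimal length decode the sketch as a whole, even if only one coordinate of $x$ is wanted. We show that this can be avoided when $k$ is polynomially larger than $\sqrt n$.

For every fixed integer $h\ge6$ and all $n\le k^{2-5/h}$, there is a matrix with $O(k\log^2n)$ rows such that any coordinate of any signal can be estimated from $O(k^{1-1/h}\log^2 n)$ entries of the sketch. The entries are chosen at random at query time. The estimates obey the $\ell_1\le C\ell_1$ guarantee and tolerate measurement noise. The matrix is obtained by the probabilistic method.

The same construction gives locally correctable codes over the real numbers that have rate arbitrarily close to 1 and correct a constant fraction of errors with $n^{4/5}\,\mathrm{polylog}\,n$ queries.

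## I. INTRODUCTION

A linear sketch $Ax$ is often used as a data structure. A router, for example, maintains a sketch of its vector $x$ of packet counts, and an operator asks for the count $x_i$ of a single destination. The Count-Min sketch [CM04] answers such a *point query* by reading $O(\log n)$ counters. Its guarantee, however, applies only to a signal chosen independently of the matrix.

Berinde, Indyk and Ružić [BIR08] showed that iterating the Count-Min median estimate removes this restriction. Their algorithm, Sparse Matching Pursuit (SMP), uses one sparse binary matrix with $O(k\log(n/k))$ rows. For every $x$ it finds an $\hat x$ with
$$\|x-\hat x\|_1\le C\,\sigma_k(x),\qquad\text{where }\ \sigma_k(x)=\min_{x'\ k\text{-sparse}}\|x-x'\|_1 .$$

The iteration gives up the cheap point query, and the obstacle lies in the matrix. Suppose that each of the $d$ counters of coordinate $i$ also holds about $k/d$ other large coordinates, whose remaining counters are all distinct. Then $x_i$ is not determined until about $k/d$ counters have been read.

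Locality can be bought with a longer sketch. Hash the coordinates into $s$ buckets in $s$ different ways, using low-degree polynomials as in deterministic point query sketches (see [GM07], [NNW12]). Keep a sparse recovery sketch of each bucket, and decode one random bucket containing $i$. Up to logarithmic factors, the sketch length is $m=ks$ and the number of entries read is $t=k/s$. Thus $mt\approx k^2$, and at near-optimal length essentially nothing is saved.

We show that the product $mt$ can be polynomially smaller than $k^2$ whenever $n\le k^{2-\varepsilon}$, with $m$ within polylogarithmic factors of optimal (Figure 1). We know of no earlier sketch of length $k\,\mathrm{polylog}\,n$ that answers point queries on all real signals by reading $k^{1-\Omega(1)}$ entries, apart from storing $x$ itself when $n\le k\,\mathrm{polylog}\,n$.

| Scheme | R/D | Sketch length | Update time | Entries read per query | Range |
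|---|---|---|---|---|---|
| [CM04] | R | $k$ | $1$ | $1$ | all $n$ |
| [BGI+08], [IR08], [BIR08] | D | $k$ | $1$ | $k$ | all $n$ |
| Polynomial hashing | D | $ks$ | $s$ | $k/s$ | all $n$, $s\le k$ |
| This paper | D | $k$ | $k^{1/h}$ | $k^{1-1/h}$ | $n\le k^{2-5/h}$, $h\ge6$ |

*Fig. 1. Point queries on linear sketches, ignoring factors polylogarithmic in $n$. "R" means that the signal must be independent of the matrix. "D" means that one matrix serves all signals. In the last two rows the query algorithm is randomized.*

The construction also has a consequence in coding theory. A code is *locally correctable* if each symbol of a codeword can be recovered from few symbols of a corrupted copy. Such codes of high rate are known over finite fields [KSY14], [GKS13], [HOW15], [KMRS17], but those constructions use the positive characteristic. Over the reals the literature we know concerns lower bounds [BDWY11], [DSW14], motivated in part by matrix rigidity [Dvi11]. We obtain real codes of rate close to 1 that correct a constant fraction of errors with about $n^{4/5}$ queries. To our knowledge, no real code of constant rate and constant error tolerance was known to be correctable with $n^{1-\Omega(1)}$ queries.

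### A. Techniques and Related Work

We represent each coordinate by a low-degree curve in $\mathbb F_q^3$. Every point of $\mathbb F_q^3$ holds a small sparse recovery sketch, and each coordinate enters the sketches of $O(\log n)$ random points on its curve. Decoding these sketches and taking medians gives a first estimate of $x$.

An adversary can overload a small constant fraction of the points and so ruin the estimate of any particular coordinate. To repair it, we use a family of surfaces. Each curve lies on $q$ surfaces that are disjoint away from the curve, so a random one of them has few overloaded points.

The points of a surface hold only a $1/q$ fraction of the point sketches, yet they determine the first estimate of *every* coordinate whose curve lies on that surface. The key lemma says that very few of these estimates are ruined. A very short additional sketch for the surface therefore corrects them all, and we can afford to store one for each surface.

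The small sketches are those of [BGI+08], [IR08], [BIR08], and the median step comes from [CM04] and [BIR08]. Hashing into buckets and sketching each bucket is standard in sublinear-time recovery [GSTV07], [PS12], [GLPS14]. Those algorithms are sublinear in $n$, but they read the whole sketch. Lemma 6 is the usual Johnson-type counting argument for Reed–Solomon codes.

For the codes we add a preliminary step that thins out the errors. It is the parallel decoder for expander codes [SS96], in a real-valued form close to that of [XH07]. Finally, sparse vectors can be stored with few probes per query if the encoding need not be linear [BMRV02], [PC15]. Such encodings cannot be added and subtracted as sketches can.

## II. PRELIMINARIES AND FORMAL STATEMENT OF THE RESULTS

We write $[n]=\{1,\dots,n\}$, and $x_I$ for the restriction of $x$ to $I\subseteq[n]$. Logarithms are in base 2, and $n\ge2$.

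A bipartite graph of left degree $d$ is an *$(s,d,\epsilon)$-expander* if every set $U$ of at most $s$ left vertices has at least $(1-\epsilon)d|U|$ neighbors. For constant $\epsilon$ and $N\ge 2s$ left vertices, such graphs exist with $d=O(\log(N/s))$ and $O(s\log(N/s))$ right vertices. They give the following building block.

**Fact 1** ([BGI+08], [IR08], [BIR08, Corollary 2])**.** *There is a constant $C_0$ with the following property. For all $N\le n$ and $r\ge1$ there are a matrix $B$, with $N$ columns and $O(r\log n)$ rows, and a decoder $\Delta$ such that for all $z$ and $\mu$,*
$$\|\Delta(Bz+\mu)-z\|_1\le C_0\big(\sigma_r(z)+\|\mu\|_1\big).$$
*The matrix $B$ is a scalar multiple of a 0-1 matrix. Each column has $O(\log n)$ nonzero entries and $\ell_1$ norm 1.*

We call $B$ a *block of capacity $r$*. It is the normalized adjacency matrix of an expander, or the identity if $r=\Omega(N)$. The decoder can be implemented by the algorithms of [IR08] or [BIR08]. Our cost measure is the number of sketch entries read, so we use only the displayed inequality.

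### A. Formal statement of the results

**Theorem 1.** *Fix an integer $h\ge6$, and let $k\le n\le k^{2-5/h}$. There are a matrix $A$ with $n$ columns and $O(k\log^2n)$ rows, and a randomized query algorithm, with the following properties.*

1. *Up to scaling of its rows, $A$ is a 0-1 matrix. Each column has $O(k^{1/h}\log n)$ nonzero entries and $\ell_1$ norm at most 2.*
2. *Given $i\in[n]$, the algorithm non-adaptively reads $O(k^{1-1/h}\log^2n)$ entries of $Ax+\mu$ and outputs a number $\hat x_i$.*
3. *For every signal $x$ and every noise vector $\mu$ there are numbers $e_1,\dots,e_n\ge0$ such that*
$$\sum_i e_i\le C\big(\sigma_k(x)+\|\mu\|_1\big)\qquad\text{and}\qquad \Pr\big[\,|\hat x_i-x_i|\le e_i\,\big]\ge\tfrac34\ \text{ for every } i .$$

*The probability is over the coins of the query only. The constant $C$ is absolute, and the other implied constants depend on $h$.*

In particular, if $x$ is $k$-sparse and there is no noise, then $\hat x_i=x_i$ with probability at least $3/4$. For general $x$, take the median of $O(\log n)$ independent runs for each coordinate. With probability at least $1-1/n$, the resulting vector satisfies $\|\hat x-x\|_1\le C(\sigma_k(x)+\|\mu\|_1)$.

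**Theorem 2.** *For every $\eta>0$ there are $\delta,K>0$ such that, for all large $n$, some linear subspace $\mathcal C\subseteq\mathbb R^n$ of dimension at least $(1-\eta)n$ has the following property. A randomized algorithm, given $i\in[n]$ and access to any $y\in\mathbb R^n$ that differs from some $c\in\mathcal C$ in at most $\delta n$ positions, non-adaptively reads at most $n^{4/5}\log^Kn$ entries of $y$ and outputs $c_i$ with probability at least $2/3$.*

Section V proves Theorem 2 and two limitations. The query algorithm must be randomized, and it cannot have the per-coordinate accuracy that randomized sketches have under Gaussian noise.

## III. THE ALGORITHM

The construction has three parameters: a prime $q$ and integers $M\ge2$ and $L$. Let $D$ be the least odd integer with $D\ge\log n+3$. We require
$$2^{21}M\le L\le q,\qquad D\le q. \tag{1}$$
Set
$$\nu=\Big\lceil \frac n{q^{2M}}\Big\rceil,\qquad r_1=\Big\lceil \frac{LkD}{q^3}\Big\rceil,\qquad r_2=\Big\lceil q^2+\frac{2^{21}\nu q}{L}\Big\rceil .$$

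**Curves.** Assign to each $j\in[n]$ a pair $(a_j,b_j)$ of polynomials over $\mathbb F_q$ of degree less than $M$, using no pair more than $\nu$ times. The *curve* of $j$ is
$$\gamma_j=\{(p,\,a_j(p),\,b_j(p)):p\in\mathbb F_q\}\subseteq\mathbb F_q^3 .$$
Curves that come from different pairs share at most $M-1$ points.

For each $j$ independently, choose a uniformly random set $P_j\subseteq\gamma_j$ of $D$ points. We fix a choice for which Lemma 7 below holds. For $w\in\mathbb F_q^3$, let $I_w=\{j:w\in P_j\}$.

**Surfaces.** A *surface* is a pair $(\lambda,c)$, where $\lambda\in\mathbb F_q$ and $c$ is a polynomial of degree less than $M$. Its points and its coordinates are
$$W_{\lambda,c}=\{(p,\alpha,\beta):\alpha+\lambda\beta=c(p)\},\qquad J_{\lambda,c}=\{j:a_j+\lambda b_j=c\}.$$
There are $q^{M+1}$ surfaces, each with $q^2$ points. If $j\in J_{\lambda,c}$, then $\gamma_j\subseteq W_{\lambda,c}$. For each fixed $\lambda$, the sets $J_{\lambda,c}$ partition $[n]$.

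**The matrix.** For each point $w$, let $B_w$ be a block of capacity $r_1$ on the coordinates $I_w$. For each surface, let $B_{\lambda,c}$ be a block of capacity $r_2$ on $J_{\lambda,c}$. Denote their decoders by $\Delta_w$ and $\Delta_{\lambda,c}$. The noisy sketch $Ax+\mu$ consists of the pieces
$$y_w=\tfrac1D\,B_w\,x_{I_w}+\mu_w,\qquad y_{\lambda,c}=\tfrac1q\,B_{\lambda,c}\,x_{J_{\lambda,c}}+\mu_{\lambda,c}.$$
Each coordinate lies in $D$ point blocks and $q$ surface blocks. Hence each column of $A$ has $\ell_1$ norm 2 and $O(q\log n)$ nonzero entries.

---

**Query$(i)$**

1. Choose $\lambda\in\mathbb F_q$ uniformly at random. Let $c=a_i+\lambda b_i$ and $J=J_{\lambda,c}$.
2. For each $w\in W_{\lambda,c}$, read $y_w$ and compute $z^w=\Delta_w(Dy_w)$.
3. For each $j\in J$, let $u_j=\operatorname{median}\{z^w_j:w\in P_j\}$.
4. Read $y_{\lambda,c}$ and compute $v=\Delta_{\lambda,c}\big(q\,y_{\lambda,c}-B_{\lambda,c}\,u_J\big)$.
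5. Output $u_i+v_i$.

*Fig. 2. The query algorithm.*

---

The sketch length $m$ and the number $t$ of entries read satisfy
$$m=O\Big(\big(LkD+q^{M+3}+\nu q^{M+2}/L\big)\log n\Big),\qquad t=O\Big(\big(LkD/q+q^2+\nu q/L\big)\log n\Big). \tag{2}$$

### A. Main Lemmas

Fix $x$ and $\mu$. Let $S$ be the set of the $k$ largest coordinates of $x$ in magnitude, and let $E=\sigma_k(x)+\|\mu\|_1$. The formula in Step 3 does not involve $i$ or $\lambda$, so it defines a single vector $u\in\mathbb R^n$. The analysis uses three notions.

- A point $w$ is *overloaded* if $|I_w\cap S|>r_1$.
- A coordinate $j$ is *spoiled* if at least $D/4$ points of $P_j$ are overloaded.
- A surface is *light* if at most $9q^2/L$ of its points are overloaded.

**Lemma 3.** *For every $i$, the surface $(\lambda,a_i+\lambda b_i)$ is light for at least $7q/8$ values of $\lambda$.*

*Proof.* Since $\sum_w|I_w\cap S|=kD$, at most $kD/r_1\le q^3/L$ points are overloaded. A point $(p,\alpha,\beta)$ lies on the surface $(\lambda,a_i+\lambda b_i)$ exactly when
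$$\big(\alpha-a_i(p)\big)+\lambda\big(\beta-b_i(p)\big)=0 .$$
For a point outside $\gamma_i$, this holds for at most one $\lambda$. So at most $q/8$ of these surfaces have more than $8q^2/L$ overloaded points outside $\gamma_i$. The curve itself has $q\le q^2/L$ points. ∎

The next lemma is the reason that the surface blocks can be short. It is proved in Section IV.

**Lemma 4.** *If $(\lambda,c)$ is light, then $J_{\lambda,c}$ contains at most $r_2$ spoiled coordinates.*

**Lemma 5.** *Let $G$ be the set of coordinates that are not spoiled. Then $\|(x-u)_G\|_1\le4C_0E$.*

*Proof.* If $w$ is not overloaded, Fact 1 gives
$$\|z^w-x_{I_w}\|_1\le C_0\big(\|x_{I_w\setminus S}\|_1+D\|\mu_w\|_1\big).$$
Each coordinate lies in $D$ of the sets $I_w$, so the right-hand sides sum to at most $C_0DE$.

Let $j\in G$. Since $u_j$ is a median, at least $D/2$ points $w\in P_j$ satisfy $|z^w_j-x_j|\ge|u_j-x_j|$. At least $D/4$ of these points are not overloaded. Therefore
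$$|u_j-x_j|\le\frac4D\sum_{\substack{w\in P_j\\ \text{not overloaded}}}|z_j^w-x_j| .$$
Summing over $j\in G$ proves the lemma. ∎

*Proof of Theorem 1.* We first prove property 3 for all parameters that satisfy (1).

Let $\hat x_i^\lambda$ be the output of Query$(i)$ when it chooses $\lambda$. The vector $v$ in Step 4 depends only on the surface. It is the decoding of $B_{\lambda,c}(x-u)_J+q\mu_{\lambda,c}$. If the surface is light, Lemma 4 gives $\sigma_{r_2}\big((x-u)_J\big)\le\|(x-u)_{J\cap G}\|_1$. By Fact 1,
$$\sum_{i\in J}|\hat x_i^\lambda-x_i|=\|v-(x-u)_J\|_1\le C_0\big(\|(x-u)_{J\cap G}\|_1+q\|\mu_{\lambda,c}\|_1\big). \tag{3}$$

Define
$$e_i=\frac8q\sum_{\lambda:\ (\lambda,\,a_i+\lambda b_i)\text{ light}}|\hat x_i^\lambda-x_i| .$$
Sum (3) over all light surfaces. Each coordinate belongs to $q$ surfaces, so Lemma 5 gives
$$\sum_ie_i\le8C_0\big(4C_0E+\|\mu\|_1\big)\le8C_0(4C_0+1)E .$$

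For a given $i$, at most $q/8$ values of $\lambda$ give a surface that is not light, by Lemma 3. By the definition of $e_i$, at most $q/8$ values give a light surface and an error greater than $e_i$. This proves property 3.

It remains to set the parameters. Let $M=h-3$ and $L=2^{21}M$, and let $q$ be a prime in $[k^{1/h},2k^{1/h}]$. Since $n\le k^2$, condition (1) holds once $k$ exceeds a constant depending on $h$. For smaller $k$, the dimension $n$ is bounded and we use the identity matrix.

We have $n\le k^{2-5/h}\le q^{2h-5}=q^{2M+1}$, so $\nu\le q$. Also $q^{M+3}=q^h=O(k)$. Now (2) gives $m=O(k\log^2n)$ and $t=O(k^{1-1/h}\log^2n)$. ∎

## IV. PROOF OF LEMMA 4

Let $\theta=2^{-8}$. A coordinate $j$ can be spoiled for two reasons. Either at least $\theta q$ points of its curve are overloaded, or the sample $P_j$ misrepresents the curve. We count the two kinds separately.

**Lemma 6.** *Let $X\subseteq\mathbb F_q^3$ have at most $9q^2/L$ points. Then at most $2^{21}q/L$ distinct curves have $\theta q$ or more points in $X$.*

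*Proof.* Suppose that there are $N\ge1$ such curves, and let $f(w)$ be the number of them that pass through $w$. Each curve has $q$ points, and two curves share fewer than $M$. By the Cauchy–Schwarz inequality,
$$(N\theta q)^2\le\Big(\sum_{w\in X}f(w)\Big)^2\le|X|\sum_{w}f(w)^2\le|X|\,(Nq+N^2M).$$
By (1), we have $|X|M\le9\cdot2^{-21}q^2\le\theta^2q^2/2$. Hence $N^2\theta^2q^2/2\le|X|Nq$, and
$$N\le\frac{2|X|}{\theta^2q}\le\frac{18\cdot2^{16}\,q}{L}\le\frac{2^{21}q}{L}.\qquad∎$$

Call $j$ *unlucky* for a set $X$ if $|\gamma_j\cap X|<\theta q$ but $|P_j\cap X|\ge D/4$.

**Lemma 7.** *With probability at least $1-2^{-q^2}$ over the choice of the sets $P_j$, the following holds. For every surface and every set $X$ of its points, fewer than $q^2$ coordinates are unlucky for $X$.*

*Proof.* Fix $X$ and $j$ with $|\gamma_j\cap X|<\theta q$, and draw the points of $P_j$ one at a time. Any given $\lceil D/4\rceil$ of the draws all land in $X$ with probability at most $\theta^{D/4}$. So $j$ is unlucky with probability at most $2^D\theta^{D/4}=2^{-D}$.

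These events are independent for different $j$. The probability that at least $q^2$ of them occur is therefore at most
$$n^{q^2}\,2^{-Dq^2}\le2^{-3q^2}.$$
There are $q^{M+1}\le q^q\le2^{q^2}$ surfaces, and each has $2^{q^2}$ sets of points. A union bound finishes the proof. ∎

To prove Lemma 4, let $(\lambda,c)$ be light and let $X$ be the set of its overloaded points. If $j\in J_{\lambda,c}$ is spoiled, then $|P_j\cap X|\ge D/4$, because $P_j\subseteq W_{\lambda,c}$. So either $j$ is unlucky for $X$, or its curve is counted in Lemma 6. Each curve represents at most $\nu$ coordinates. The number of spoiled coordinates is thus at most $q^2+2^{21}\nu q/L\le r_2$. ∎

The conclusion of Lemma 7 does not refer to $x$ or $\mu$. One choice of the matrix therefore serves all signals.

## V. REAL CODES AND LIMITATIONS

### A. Proof of Theorem 2

The kernel of $A$ is a code, and a point query recovers one entry of the error vector. Because of the logarithmic factors in (2), this handles only $n/\mathrm{polylog}\,n$ errors. We first reduce the number of errors to that level, using the median step of SMP without thresholding.

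Take a $(2\delta n,d,1/16)$-expander with $n$ left vertices. For a small enough constant $\delta$, it has constant degree $d$ and at most $\eta n/4$ right vertices. Split the right vertices into pieces of degree at most $d'=\lceil4d/\eta\rceil$. This adds at most $\eta n/4$ vertices and does not decrease expansion.

Let $H$ be the resulting adjacency matrix, and let $\Gamma(U)$ denote the neighborhood of $U$. For $z\in\mathbb R^n$, define
$$R(z)_j=z_j-\operatorname{median}\{(Hz)_\ell:\ell\in\Gamma(j)\}.$$
Each entry of $R(z)$ depends on at most $dd'$ entries of $z$. If $Hc=0$, then $R(c+z)=c+R(z)$.

**Lemma 8.** *If $z$ has $s\le\delta n$ nonzero entries, then $R(z)$ has at most $s/2$.*

*Proof.* Assume $s\ge1$, and let $T$ be the support of $z$. If $R(z)_j\ne0$, then at least $d/2$ neighbors of $j$ are adjacent to $T\setminus\{j\}$. Let $F$ be any set of at most $s$ such indices $j$, and let $U=T\cup F$.

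At least $d|F|/2$ edges from $U$ end at right vertices that have two or more neighbors in $U$. Hence $|\Gamma(U)|\le d|U|-d|F|/4$. Since $|U|\le2s$, expansion gives $|F|/4\le|U|/16\le s/8$, that is, $|F|\le s/2$. This holds for every such $F$, so there are at most $s/2$ such indices. ∎

Now apply the construction of Section III with
$$M=2,\qquad L=\lceil\log^2n\rceil,\qquad k=\lfloor n/\log^5n\rfloor ,$$
and with a prime $q$ between $(n/\log^2n)^{1/5}$ and twice that value. For large $n$, condition (1) holds and $\nu\le2n/q^4$. By (2), the matrix $A$ has $O(n/\log n)$ rows. Therefore
$$\mathcal C=\ker H\cap\ker A$$
has dimension at least $(1-\eta)n$.

Suppose that $y$ differs from $c\in\mathcal C$ in at most $\delta n$ positions. Let $y'$ be the result of applying $R$ to $y$ a total of $\lceil\log(n/k)\rceil=O(\log\log n)$ times. By Lemma 8, the vector $x=y'-c$ is $k$-sparse. Each entry of $y'$ depends on $\log^{O(1)}n$ fixed entries of $y$.

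The corrector runs Query$(i)$ on the sketch $Ay'=Ax$ and outputs $y'_i-\hat x_i$. Property 3 of Theorem 1 was proved for all parameters satisfying (1). So the output equals $c_i$ with probability at least $3/4$.

To compute the sketch entries it needs, the corrector requires $y'_j$ only for $j\in\bigcup_wI_w$, where $w$ ranges over the points of the chosen surface. This union contains all the coordinates of the surface, including $i$. We bound it in two parts.

- **Points on $\gamma_i$.** At most $q^2$ curves pass through any point, so $|I_w|\le\nu q^2\le2n/q^2$. The $q$ points of $\gamma_i$ contribute at most $2n/q$ coordinates.
- **Points outside $\gamma_i$.** Each such point lies on the chosen surface with probability at most $1/q$, and $\sum_w|I_w|=nD$. With probability at least $11/12$, these points contribute at most $12nD/q$ coordinates.

If the second bound fails, the corrector outputs 0 without reading anything. It succeeds with probability at least $3/4-1/12=2/3$. It reads $O(nD/q)\log^{O(1)}n=n^{4/5}\log^{O(1)}n$ entries of $y$, at positions that depend only on $i$ and $\lambda$. ∎

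### B. Two limitations

**Proposition 9.** *Let $A$ have fewer than $n$ rows. A deterministic algorithm that returns $x_i$ for every $i$ and every $k$-sparse $x$ must read at least $k$ entries of $Ax$ in the worst case, even if it is adaptive.*

*Proof.* Some column $i$ of $A$ is a combination of the other columns. Suppose that on query $i$ and signal $0$ the algorithm reads a set $T$ of $t$ rows. Restricted to $T$, column $i$ is a combination of at most $t$ other columns. So some $(t+1)$-sparse $z$ with $z_i\ne0$ produces the same readings as $0$. Hence $t+1>k$. ∎

Theorem 1 bounds the sum of the errors. A randomized sketch also spreads the errors evenly. For a fixed $k$-sparse signal with standard Gaussian noise in every coordinate, Count-Sketch [CCFC02] estimates each $x_i$ to within $O(\sqrt{n/k})$ with constant probability, from one counter. No short sketch has this property for all signals unless it reads nearly $k$ entries.

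**Proposition 10.** *Let $A$ be a real $m\times n$ matrix, let $1\le t\le m\le n/2$ and $2\le k\le n$, and let $g\sim N(0,I_n)$. Suppose that a randomized adaptive algorithm reads $t$ entries of $A(x+g)$. Suppose also that for every $k$-sparse $x$ and every $i$, it estimates $x_i$ to within $\Lambda\sqrt{n/k}$ with probability at least $2/3$. Then*
$$\Lambda^2\,m\,t\ln(em/t)\ge k(k-1)/64 .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of $A$, and choose $i$ with $\Pi_{ii}\le m/n$. For a set $T$ of rows, let $V_T$ be their span. Let $\mathbf 1_i$ denote the $i$-th unit vector.

*Step 1.* Fix $S\ni i$ with $|S|\le k$. Let $x$ be supported on $S$, with independent $N(0,\tau^2)$ entries. Each row read is determined by the coins and the earlier readings. Hence, given the coins and the readings on $T$, the variable $x_i$ is Gaussian with variance
$$\min_{v\in V_T}\ \tau^2\|(v-\mathbf 1_i)_S\|_2^2+\|v\|_2^2 .$$
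If this exceeded $2\Lambda^2n/k$ for every $T$, the success probability would be at most $1/\sqrt\pi<2/3$. Let $\tau\to\infty$. By compactness, there are a set $T$ of $t$ rows and a vector $v\in V_T$ with
$$v_i=1,\qquad v_j=0\ \text{ for } j\in S\setminus\{i\},\qquad\|v\|_2^2\le2\Lambda^2n/k .$$
In particular, $\Pi_{ii}>0$.

*Step 2.* Let $\omega(j)=\Pi_{ij}^2/(\Pi_{ii}-\Pi_{ii}^2)$ for $j\ne i$, and $\omega(i)=0$. This is a probability distribution. From $v=\Pi v$ we get $\sum_{j\ne i}\Pi_{ij}v_j=1-\Pi_{ii}\ge1/2$. The Cauchy–Schwarz inequality gives
$$\frac14\le\frac mn\cdot\omega(\operatorname{supp}v)\cdot\frac{2\Lambda^2n}k. \tag{4}$$

*Step 3.* Let $\rho=8t\ln(em/t)/(k-1)$. We choose $S$ so that $\omega(\operatorname{supp}v)\le\rho$. This is automatic if $\rho\ge1$. Otherwise, let $S$ consist of $i$ and $k-1$ independent samples from $\omega$.

Fix $T$, and consider the subspace of $V_T$ that vanishes on the samples drawn so far. While it contains a vector whose support has $\omega$-measure greater than $\rho$, the next sample lowers its dimension with probability at least $\rho$. The dimension starts at no more than $t$. So such a vector survives all the samples with probability at most
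$$\Pr[\mathrm{Bin}(k-1,\rho)<t]\le e^{-\rho(k-1)/8}=(em/t)^{-t}.$$
There are fewer than $(em/t)^t$ sets $T$, so some $S$ works for all of them. Substituting $\rho$ in (4) proves the proposition. ∎

### C. Discussion

Theorem 1 shows that near-optimal sketch length, a guarantee for all signals, and point queries that read a polynomially small part of the sketch are compatible. Compared with SMP, the scheme pays polylogarithmic factors in length and has update time about $k^{1/h}$. We have not optimized the constants, and we make no claim of practicality.

Two questions remain open. The first is whether any polynomial saving is possible when $n\ge k^2$. Our construction stops there because it uses more than $\sqrt n$ surface blocks.

The second is the correct exponent. Proposition 10 needs its accuracy hypothesis, and we have no polynomial lower bound for randomized queries on noiseless sparse signals. For real codes of high rate, Theorem 2 shows that the exponent of the query complexity is at most $4/5$.
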